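# Golden Matryoshki: the Exact Boosting Rate and Shape of Nested Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matryoshka is a decision tree whose tests are decision trees, nested to any depth, with probabilistic weak classifiers at the bottom. Grossmann introduced these classifiers and gave a training error bound of order $1/T$ for $T$ weak classifiers. We determine their true rate. Over all shapes and all training algorithms, reaching error $\delta$ from edge $\varepsilon$ takes $\Theta(\varepsilon^{-\alpha}\ln^2(1/\delta))$ weak classifiers, where $\alpha=\log_{\sqrt5-1}2\simeq3.27$. The optimal error is $\exp(-(\kappa+o(1))\sqrt T)$, with $\kappa$ of order $\varepsilon^{\alpha/2}$. We also determine the optimal shape. Against a learner that only adds noise to the label, every matryoshka of near-optimal size consists, apart from a bounded factor of scale, of two-node trees with equal halves that branch in the golden ratio. The main tool is a stable three-variable extension of Boppana's entropy inequality.

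## 1 Introduction

The cost of boosting depends on how the weak classifiers are assembled. Adaboost [2] reaches training error $\delta$ with $O(\varepsilon^{-2}\ln(1/\delta))$ classifiers of edge $\varepsilon$, while the error bound of a decision tree is only a small negative power of its size [3]. Grossmann [1] proposed to narrow this gap by nesting trees inside trees. Plots of his bounds favoured the smallest sub-trees, which led him to the *2-matryoshka*, with two nodes at every nesting level. Its bound is obtained by applying $\rho\mapsto\rho(1+\rho)/2$ to $\sqrt{1-4\varepsilon^2}$, once per level. This bound stays near $1$ until $T$ is of order $\varepsilon^{-3.42}$, and then decreases like $1/T$. It leaves open the true rate, and whether two-node trees are really the best.

Two other lines of work bear on these questions. The first is boosting with branching programs, where Mansour and McAllester [4] obtained errors exponentially small in $\sqrt T$, and where Long and Servedio [5] developed martingale boosting. Those programs merge paths freely and are not nested trees.

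The second is probability amplification, which goes back to Moore and Shannon [6]. Valiant [7] showed that an alternating AND/OR formula of size $O(\varepsilon^{-\alpha})$ amplifies a gap $\varepsilon$ to a constant. Boppana [8] proved this optimal among read-once AND/OR formulas. Dubiner and Zwick [9] extended the lower bound to all binary gates, and showed that going from gap $1/n$ to error $2^{-n}$ takes size $\Omega(n^{\alpha+2})$. These are the results closest to ours.

They do not cover matryoshki. A decision node is a three-input gate, "if $f_1$ then $f_2$ else $f_3$", and writing it with binary gates uses one random answer twice. Nor can the exponent be presumed to survive a change of model: both contact networks [10] and narrow branching programs [11] improve on it.

We show that no nesting of decision trees improves on it. Let $T^*(\varepsilon,\delta)$ be the least size with which a matryoshka booster can guarantee error $\delta$. There are absolute constants $c_1,c_2>0$ such that, for all $0<\varepsilon,\delta\le\frac14$,

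$$c_1\,\varepsilon^{-\alpha}\ln^2\frac1\delta\;\le\;T^*(\varepsilon,\delta)\;\le\;c_2\,\varepsilon^{-\alpha}\ln^2\frac1\delta.\tag{1}$$

The upper bound transfers Valiant's construction to boosting. Our first contribution is the lower bound, which holds for arbitrary shapes. We also show that the logarithm of the optimal error, divided by $\sqrt T$, has a limit.

Our second contribution is that Valiant's shape is forced (Section 5.4). To our knowledge, this stability result is new even for AND/OR formulas. It implies that using three or more nodes at every level costs an extra power of $1/\varepsilon$, which confirms the preference expressed in [1]. It also implies that two-node trees are not enough: always growing the more probable branch costs an extra power too.

Section 2 fixes the model and Section 3 builds the optimal booster. Section 4 proves an inequality for a single node, which Section 5 applies to whole matryoshki. Section 6 discusses what remains open.

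## 2 Weak learners and matryoshki

We keep the setting of [1]. The data are finitely many weighted examples, and both labels $+$ and $-$ occur. A weak learner has *edge* $\varepsilon$ if, for every choice of weights, it returns a randomized classifier with expected error at most $\frac12-\varepsilon$. Distinct invocations of classifiers are independent given the input. We take the probabilities of their answers on the training examples as known, and assume $0<\varepsilon\le\frac14$.

**Definition:** A *matryoshka* is one of the following.

- A weak classifier. Its *size* is $1$.
- A *coin*, which answers $+$ with a probability that does not depend on the input. Its size is $0$. The constants $+$ and $-$ are coins.
- A *node* $[f_1;f_2,f_3]$, whose three *parts* are matryoshki. It runs $f_1$, then returns the answer of $f_2$ if $f_1$ said $+$, and that of $f_3$ otherwise. Its size is the sum of the sizes of its parts.

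Any decision tree whose tests are matryoshki, with its leaves collected into two classes, is again a matryoshka. We write $f\wedge g=[f;g,-]$, $f\vee g=[f;+,g]$ and $\neg f=[f;-,+]$. As in Figure 1 of [1], a sub-tree passes on only a binary answer. This matters, because accumulating real scores across sub-trees would make Adaboost a special case.

An algorithm *guarantees* error $\delta$ with size $T$ if, for every dataset and every learner of edge $\varepsilon$, it returns a matryoshka of size at most $T$ and expected training error at most $\delta$. This defines $T^*(\varepsilon,\delta)$. We write $\delta^*(T,\varepsilon)$ for the infimum of the errors that can be guaranteed with size $T$.

All our lower bounds use the *noise learner* of [1, Sec. 4.2], on data where the two classes have equal weight. Its classifier gives the correct label with probability $\frac12+\varepsilon$ on every example. Let $f(p)$ be the probability that $f$ answers $+$ when all its weak classifiers do so independently with probability $p$. With $p_\pm=\frac12\pm\varepsilon$, the error of $f$ under the noise learner is

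$$\tfrac12\big(f(p_-)+1-f(p_+)\big).\tag{2}$$

Finally, $H(x)=-x\ln x-(1-x)\ln(1-x)$ is the binary entropy, and

$$\psi=\frac{\sqrt5-1}2,\qquad\alpha=\frac{\ln2}{\ln(2\psi)}=3.2705\ldots,\qquad\beta=\frac{\ln2}{\ln(1/\psi)}=1.4404\ldots$$

Thus $\psi^2=1-\psi$ and $1/\alpha+1/\beta=1$.

## 3 The golden 2-matryoshka

We first prove the upper bound in (1). The formula is Valiant's [7]. Boosting by recursion goes back to Schapire [12], and training on conditional distributions after balancing with a coin is as in [5].

### 3.1 Building the classifier

Say that a procedure *achieves* $(u,v)$ if it has the following property. Given any distributions $P_-$ and $P_+$ on the negative and positive examples, it returns a matryoshka that answers $+$ with probability at most $u$ under $P_-$, and at least $v$ under $P_+$.

**Calibration.** Train a weak classifier $h$ with weights $(P_-+P_+)/2$. Its probabilities $\pi_\pm$ of answering $+$ under $P_\pm$ satisfy $\pi_+-\pi_-\ge2\varepsilon$. Let $m=(\pi_++\pi_-)/2$. If $m\ge\psi$, take the AND of $h$ with a coin that answers $+$ with probability $\psi/m$. Otherwise take its OR with a coin that answers $-$ with probability $(1-\psi)/(1-m)$.

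The two probabilities are now centred at $\psi$, and their gap has been multiplied by at least $1-\psi>\frac13$. Size $1$ therefore achieves $(\psi-\varepsilon/3,\ \psi+\varepsilon/3)$.

**Composition.** Suppose two procedures achieve $(u,v)$ and $(u',v')$. Obtain $f$ from the first. Then obtain $g$ from the second, run on $P_-$ and $P_+$ conditioned on $f$ answering $+$. If that event has probability zero for a class, leave the distribution of that class unchanged.

The probabilities multiply, so $f\wedge g$ achieves $(uu',vv')$. Conditioning on $-$ instead, $f\vee g$ achieves $(1-(1-u)(1-u'),\,1-(1-v)(1-v'))$.

One *round* composes four runs of the current procedure into $(f_1\wedge f_2)\vee(f_3\wedge f_4)$. It multiplies the size by $4$ and applies to both coordinates the increasing map

$$V(x)=1-(1-x^2)^2.$$

The *golden 2-matryoshka* is calibration followed by some number of rounds. Building it does not require knowing $\varepsilon$.

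### 3.2 Boosting property

Since $V(x)-x=x(1-x)(x^2+x-1)$, the map $V$ drives points below $\psi$ to $0$ and points above $\psi$ to $1$. Its slope at $\psi$ is $\mu=4\psi^2=4^{1/\alpha}>\frac32$.

There are constants $d_*,C>0$ such that $|V(x)-\psi|\ge\mu d\,e^{-Cd}\ge\frac32d$ whenever $d=|x-\psi|\le d_*$. While an orbit stays in this neighbourhood, its distances to $\psi$ grow geometrically, so their sum is at most $3d_*$. After $j$ such rounds the distance is thus at least $e^{-3Cd_*}\mu^j\varepsilon/3$. Both coordinates leave the neighbourhood within $\log_\mu(1/\varepsilon)+O(1)$ rounds. After $O(1)$ more, the error on each class is at most $\frac18$.

Now $V(x)\le2x^2$ and $1-V(x)\le4(1-x)^2$. So $i$ further rounds bring both errors down to at most $\frac14\,2^{-2^i}$. Taking $i=\lceil\log_2\log_2(1/\delta)\rceil$ gives error at most $\delta$, with size

$$4^{\log_\mu(1/\varepsilon)+i+O(1)}=O\!\left(\varepsilon^{-\alpha}\ln^2\frac1\delta\right).$$

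## 4 Entropy bounds for one node

We now limit what a single node can do. The inequalities below have an exponent $b\in[1.44,\beta]$. The value $b=\beta$ will give the rate, and the values just below $\beta$ will give the shape. Every numerical step is the evaluation of an explicit constant.

### 4.1 Bound for an AND node

For $x,y\in[0,1]$, consider

$$\big(yH(x)\big)^b+\big(xH(y)\big)^b\le H(xy)^b.\tag{3}$$

We show that *(3) always holds for $b=\beta$, and that if $b_n\uparrow\beta$ and $(x_n,y_n)$ violates (3) with $b=b_n$, then $(x_n,y_n)\to(\psi,\psi)$.*

The first assertion is Boppana's [8], whose proof was computer assisted (see [13]). We need the second as well, so we prove both. The function $U$ below, its monotonicity and its use on the diagonal are taken from Ho [14].

If $x$ or $y$ is $0$ or $1$, then (3) is an equality. For $x\in(0,1)$ put $t=-\ln x$ and $\tau=-\ln(1-x)$, and define

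$$k(t)=\frac{H(x)}x,\qquad K(t)=k(t)^b,\qquad r(t)=\frac{K(t)}t.$$

After division by $(xy)^b$, inequality (3) says that

$$\Delta(s,t)=K(s+t)-K(s)-K(t)\ge0\qquad(0<s\le t).$$

Differentiation gives $k'=\tau/x$ and $k''=\tau/x-1/(1-x)$. Hence $tk'/k=U(x)$, where

$$U(x)=\frac{t\tau}{H(x)},\qquad\frac1{U(x)}=\frac{1-x}t+\frac x\tau=\int_0^1\big(x^u+(1-x)^u\big)\,du.$$

The integral is strictly concave in $x$ and symmetric about $\frac12$. So $U$ increases strictly with $|x-\frac12|$, and $U\ge\ln2$.

Let $t_0=-\ln\psi$. Then $U(\psi)=U(\psi^2)=2t_0/(1+\psi^2)>0.696$. Consequently $bU>1$ for $t\notin(t_0,2t_0)$, and $bU>0.998$ everywhere. We use these facts through the identities

$$K'=bUr,\qquad\frac{d\ln r}{d\ln t}=bU-1.$$

**Small $s$.** Let $t_1=\ln\frac43<t_0$. We have $k(t_1)=0.7497\ldots$, $k(t_0)=1.0760\ldots$ and $t_0/t_1<1.673$, so that

$$r(t_1)/r(t_0)<1.673\cdot0.697^{1.44}<0.995.$$

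Suppose $s\le t_1$. For $s<u\le t_0$ we have $K'(u)>r(u)>r(s)$. For $u\ge t_0$ we have

$$K'(u)\ge0.998\cdot2^{-0.002}\,r(t_0)>0.996\,r(t_0)>r(s).$$

Integrating over $[t,t+s]$ gives $\Delta(s,t)>0$, for every $b$ in our range.

**Large $s+t$.** The function $r$ is bounded on $(0,2t_0]$, uniformly in $b$, and increases afterwards. Also $r(t)\ge t^{0.44}$ for $t\ge1$, since $k(t)\ge t$. So there is a $t_2$, independent of $b$, such that $s+t\ge t_2$ implies $r(s+t)\ge\max(r(s),r(t))$. This gives $\Delta(s,t)\ge0$.

**The diagonal, for $b=\beta$.** The derivative of $\ln(k(2t)/k(t))$ with respect to $\ln t$ is $U(x^2)-U(x)$. Its sign is that of

$$(x^2-\tfrac12)^2-(x-\tfrac12)^2=(x^2-x)(x^2+x-1).$$

The ratio $k(2t)/k(t)$ therefore has its unique minimum at $t_0$, where it equals $1/\psi=2^{1/\beta}$. So $\Delta(t,t)\ge0$, with equality only at $t_0$.

**Reduction to the diagonal, for $b=\beta$.** The sign of $K''$ is that of $(\beta-1)k'^2+kk''$, which is that of $\beta-1-\Phi$, where

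$$\Phi=\frac{H(x)}{\omega(\tau)},\qquad\omega(\tau)=\frac{\tau^2}{e^\tau-1-\tau}.$$

Using $H(x)=e^{-\tau}k(\tau)$ and the symmetry of $U$, we find

$$\frac{d\ln\Phi}{d\ln\tau}=U+\omega-2.$$

The function $\omega$ decreases, with $\omega(\ln3)>1.33$ and $\omega(\ln4)>1.19$. So $\Phi$ increases strictly on $0<\tau\le\ln3$, from $0$ to $0.475\ldots$ On $[\ln3,\ln4]$ the logarithmic derivative exceeds $-0.12$, so there

$$\Phi\ge0.475\,(\ln3/\ln4)^{0.12}>0.46>\beta-1.$$

The range $\tau\le\ln4$ is exactly $t\ge t_1$, and $\tau$ decreases as $t$ grows. Hence there is a $t_c>t_1$ such that $K$ is strictly concave on $[t_1,t_c]$ and strictly convex on $[t_c,\infty)$.

Now let $t_1\le s\le t$. If $t>\max(s,t_c)$, lowering $t$ to $\max(s,t_c)$ strictly decreases $\Delta$, by convexity. After this, either $s=t$, or $s<t\le t_c$. In the second case, replacing $s$ and $t$ by their mean strictly decreases $\Delta$, by concavity. Together with the case of small $s$, this shows that $\Delta\ge0$ for $b=\beta$, with equality only at $(t_0,t_0)$.

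Finally, for every $b$ in our range, all violations lie in the compact set $t_1\le s\le t\le t_2$. A limit point of violations with $b_n\uparrow\beta$ has $\Delta\le0$ at $b=\beta$, so it is $(t_0,t_0)$. Both assertions are proved.

### 4.2 Bound for a general node

Suppose the parts of a node answer $+$ with probabilities $x,y,z$. The node then answers $+$ with probability $m=xy+(1-x)z$. We weigh the entropy of each part by its effect on $m$:

$$W_1=|y-z|\,H(x),\qquad W_2=xH(y),\qquad W_3=(1-x)H(z).$$

The inequality we need is

$$W_1^b+W_2^b+W_3^b\le H(m)^b.\tag{4}$$

It has two symmetries. One exchanges the branches, $(x,y,z)\mapsto(1-x,z,y)$. The other negates the answer, $(x,y,z)\mapsto(x,1-y,1-z)$. We call the four images of $(\psi,\psi,0)$ under these symmetries the *golden triples*.

We show that *(4) always holds for $b=\beta$, and that every limit point of triples violating (4) with exponents $b_n\uparrow\beta$ is golden.*

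By symmetry we may assume $x\le\frac12$ and $z\le y$. We may also assume $x>0$, since $x=0$ gives equality. Write $G=H^b$ and

$$\lambda=\frac{1-x}{1-xy}\le1,\qquad c=\lambda z,\qquad\text{so that}\quad1-m=(1-xy)(1-c).$$

Suppose that (3) holds at the three pairs

$$(1-xy,\,1-c),\qquad(x,y),\qquad(\lambda,z).\tag{5}$$

These give, in order,

$$\begin{aligned}G(m)&\ge(1-c)^bG(xy)+(1-xy)^bG(c),\\ G(xy)&\ge y^bG(x)+x^bG(y),\\ G(c)&\ge\lambda^bG(z)+z^bG(\lambda).\end{aligned}$$

Moreover $1-\lambda=\nu(1-y)$ with $\nu=x/(1-xy)\le1$. Concavity of $H$ therefore gives $G(\lambda)\ge\nu^bG(y)$. Combining the four inequalities and using $z\ge c$, we get

$$G(m)\ge\big(y(1-c)\big)^bG(x)+\big((1-c)^b+c^b\big)x^bG(y)+(1-x)^bG(z).$$

The slack $D=G(m)-W_1^b-W_2^b-W_3^b$ thus satisfies

$$D\ge\Big[\big(y(1-c)\big)^b-(y-z)^b\Big]G(x)-\Big[1-(1-c)^b-c^b\Big]x^bG(y).\tag{6}$$

It remains to see that the gain in the first term pays for the loss in the second.

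**The two brackets.** We have $y(1-c)-(y-z)=c(1-y)/(1-x)$, and $A^b-B^b\ge A^{b-1}(A-B)$ for $A\ge B\ge0$. So the first bracket is at least

$$c(1-c)^{b-1}\,\frac{y^{b-1}(1-y)}{1-x}.$$

The second bracket is the sum of $c-c^b$ and $(1-c)-(1-c)^b$. The former is at most $c(1-c)\le c(1-c)^{b-1}$. The latter is at most $(b-1)c(1-c)^{b-1}$, because $(1-c)^{2-b}\le1-(2-b)c$. Hence (6) gives

$$D\ge c(1-c)^{b-1}x^b\Big(J(x)\,y^{b-1}(1-y)-bG(y)\Big),\qquad J(x)=\frac{G(x)}{x^b(1-x)}.\tag{7}$$

**The factor in $x$.** On $(0,\frac12]$,

$$(\ln J)'=\frac{b\ln(1-x)}{xH(x)}+\frac1{1-x}\le-\frac b{\ln2}+2<0.$$

Therefore $J(x)\ge J(\frac12)\ge2(2\ln2)^{1.44}>3.2$.

**The factor in $y$.** For $0<y<1$ put $\xi=y/(1-y)$ and $a=1-1/b\in[0.305,\frac13]$. Then

$$\frac{G(y)}{y^{b-1}(1-y)}=\Big(\frac{\gamma(\xi)}{\xi^a}\Big)^b,\qquad\gamma(\xi)=\ln(1+\xi)+\xi\ln\Big(1+\frac1\xi\Big)=1+\int_0^1\ln(\xi+u)\,du.$$

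We have $\gamma'(\xi)=\ln(1+1/\xi)\ge1/(\xi+\frac12)$. For $\xi\le3$ this gives

$$\frac\gamma{\xi\gamma'}\le1+\Big(1+\frac1{2\xi}\Big)\ln(1+\xi)\le\frac32+\ln4<3,$$

so $\gamma(\xi)/\xi^a$ increases on $(0,3]$. For $\xi\ge3$, Jensen's inequality gives $\gamma(\xi)\le1+\ln(7\xi/6)$, and

$$\max_{\xi>0}\frac{1+\ln(7\xi/6)}{\xi^{0.305}}=\frac{(7e/6)^{0.305}}{0.305\,e}<1.72.$$

Since $\beta\cdot1.72^\beta<3.15$, we obtain $bG(y)\le3.15\,y^{b-1}(1-y)$ for all $y\in[0,1]$.

Substituting both estimates in (7) yields

$$D\ge\tfrac1{20}\,c(1-c)^{b-1}\,x^b\,y^{b-1}(1-y)\ge0.\tag{8}$$

For $b=\beta$ all three pairs (5) satisfy (3), so (4) is proved.

Now take a convergent sequence of violating triples, normalized as above, with $b_n\uparrow\beta$. For each of them, one of the pairs (5) violates (3). By Section 4.1, one of these pairs equals $(\psi,\psi)$ in the limit.

It cannot be $(x,y)$, since $x\le\frac12$. It cannot be $(\lambda,z)$, since then $y\ge\psi$ and $\lambda\ge1/(2-y)>0.72$. So $xy=c=\psi^2$ in the limit. There we also have $D\le0$ at $b=\beta$, so (8) forces $y=1$. The limit is thus $(\psi^2,1,\psi^2)$, which is golden.

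### 4.3 Bound for a node that is not golden

We now bring in the fractions $\sigma_1,\sigma_2,\sigma_3$ of the size of a node that lie in its three parts. They sum to $1$. Hölder's inequality and (4) give

$$\sum_{i=1}^3W_i\,\sigma_i^{1/\alpha}\le H(m).\tag{9}$$

**Definition:** The *profile* of a node of positive size is $(x,y,z;\sigma_1,\sigma_2,\sigma_3)$. The *golden profiles* are $(\psi,\psi,0;\frac12,\frac12,0)$ and its images under the two symmetries, where exchanging the branches also exchanges $\sigma_2$ and $\sigma_3$. A profile, or its node, is *$\eta$-golden* if it is within $\eta$ of a golden profile in every coordinate.

A golden profile describes a two-node tree with equal halves, where each half lets the input continue with probability $\psi$.

For every $\eta>0$ there is a $\theta=\theta(\eta)\in(0,1/\alpha)$ such that all profiles that are not $\eta$-golden satisfy

$$\sum_{i=1}^3W_i\,\sigma_i^{1/\alpha-\theta}\le H(m).\tag{10}$$

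Indeed, otherwise there is a convergent sequence of such profiles violating (10) with $\theta_n\downarrow0$. Define $b_n$ by $1/b_n=1/\beta+\theta_n$. By Hölder's inequality, their triples violate (4) with exponent $b_n$. So the limiting triple is golden, and by symmetry we may take it to be $(\psi,\psi,0)$.

Passing to the limit and dividing by $H(\psi)=H(\psi^2)$ gives $\psi(\sigma_1^{1/\alpha}+\sigma_2^{1/\alpha})\ge1$. Since $2\psi=2^{1/\alpha}$, strict concavity forces $\sigma_1=\sigma_2=\frac12$. The limiting profile is then golden, a contradiction.

## 5 Matryoshki of arbitrary shape

We now pass from one node to a whole matryoshka $f$ of size $T$. The lower bounds of this section hold for every $f$ under the noise learner, so they do not depend on how $f$ was trained.

### 5.1 Bound for a constant error

Fix $p\in(0,1)$ and $\eta>0$, and let $\theta=\theta(\eta)$. Profiles are computed with all weak classifiers answering $+$ with probability $p$. To each occurrence $h$ of a weak classifier in $f$ we attach two numbers.

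- The *influence* $I_h$ is the absolute value of the derivative of $\Pr(f=+)$ with respect to $\Pr(h=+)$. By the chain rule, $|f'(p)|\le\sum_hI_h$.
- The *waste* $S_h\ge1$ is defined by descending from $f$ to $h$. At each node we enter one part, and the size shrinks by the factor $1/\sigma_i$. The product of all these factors is $T$. The waste is their product over the nodes that are not $\eta$-golden.

We claim that

$$H(p)\sum_hI_h\,S_h^\theta\le T^{1/\alpha}H(f(p)).\tag{11}$$

This is an equality for a single weak classifier, and both sides vanish when $T=0$. Otherwise, suppose it holds for the three parts of $f$. Passing to $f$ multiplies the influences in these parts by $|y-z|$, $x$ and $1-x$ respectively. If the outer node is $\eta$-golden, the wastes are unchanged, so the left side is at most $T^{1/\alpha}\sum_iW_i\sigma_i^{1/\alpha}$. If it is not, the left side is at most $T^{1/\alpha}\sum_iW_i\sigma_i^{1/\alpha-\theta}$. Inequalities (9) and (10) complete the induction.

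In particular, Boppana's slope bound extends to all matryoshki:

$$|f'(p)|\le T^{1/\alpha}\,\frac{H(f(p))}{H(p)}.\tag{12}$$

On $[p_-,p_+]$ we have $H(p)\ge H(\frac14)>0.56$, so the last fraction is less than $\frac54$. If the error (2) is at most $\frac14$, then $f(p_+)-f(p_-)\ge\frac12$. Some $p\in[p_-,p_+]$ then has $f'(p)\ge1/(4\varepsilon)$, and therefore

$$T\ge(5\varepsilon)^{-\alpha}.\tag{13}$$

### 5.2 Bound for a small error

Integrating (12) does not produce the factor $\ln^2(1/\delta)$. For this we adapt the length-times-width argument of Moore and Shannon [6], and apply it to blocks of size about $\varepsilon^{-\alpha}$.

Let $\ell=-\ln f(p_-)$ and $w=-\ln(1-f(p_+))$. Let $R(f)$ be the area of the rectangle $[0,\ell)\times[0,w)$, and put

$$Q(f)=\max\big(R(f),R(\neg f)\big).$$

If $f(p)\in\{0,1\}$ for some $p\in(0,1)$, then $f(p)$ is constant, both rectangles are empty, and $Q(f)=0$.

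**Subadditivity.** Let $f=[f_1;f_2,f_3]$, and let $\ell_i,w_i$ refer to $f_i$. After exchanging the branches and negating $f_1$ if necessary, we may assume $\ell_2\le\ell_3$. From $f=f_1f_2+(1-f_1)f_3$ we get

$$\ell\le\ell_3,\qquad\ell\le\ell_1+\ell_2,\qquad w\le\max(w_2,w_3),\qquad w\le w_1+w_3.$$

Take a point $(s,t)$ of the rectangle of $f$ that lies outside those of $f_2$ and $f_3$. Since $s<\ell_3$, we have $t\ge w_3$. Then $t<w_2$, and so $s\ge\ell_2$. The point therefore lies in the rectangle of $f_1$ translated by $(\ell_2,w_3)$.

Comparing areas gives $R(f)\le Q(f_1)+R(f_2)+R(f_3)$. The same argument applies to $\neg f$, which has the same law as $[f_1;\neg f_2,\neg f_3]$. Hence

$$Q(f)\le Q(f_1)+Q(f_2)+Q(f_3).\tag{14}$$

**Small blocks.** Let $T_0=(4\varepsilon)^{-\alpha}\ge1$. Suppose $T\le T_0$ and $0<f(p)<1$. By (12) and the inequality $H(u)\le u\ln(e/u)$, the function $\ln\ln(e/f(p))$ varies by at most $4\varepsilon T^{1/\alpha}\le1$ on $[p_-,p_+]$. The same holds with $1-f$ in place of $f$. Writing $A=f(p_-)$ and $B=f(p_+)$, we get

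$$\ln\frac eA\le e\ln\frac eB,\qquad\ln\frac e{1-B}\le e\ln\frac e{1-A}.$$

If $B\le\frac12$, then $w\le2B$ and $R(f)\le2eB\ln(e/B)\le2e$. The case $A\ge\frac12$ is symmetric. In the remaining case, both $\ell$ and $w$ are at most $e\ln(2e)-1<\sqrt{13}$. Treating $\neg f$ likewise, we conclude that $Q(f)\le13$ whenever $T\le T_0$.

**Assembling the blocks.** We show by induction on $T$ that

$$Q(f)\le104\,T/T_0-39\qquad\text{for }T>T_0.\tag{15}$$

Among the sub-matryoshki of $f$ of size at least $T-T_0$, including $f$ itself, choose one, $g$, that is minimal under inclusion. Let $f_+$ and $f_-$ be obtained from $f$ by replacing $g$ with the constants $+$ and $-$. Both have size at most $T_0$. As in Spira's restructuring of formulas [15], $f$ has the same law as $[g;f_+,f_-]$. So (14) gives $Q(f)\le Q(g)+26$.

If $g$ has size at most $T_0$, then $Q(f)\le39$, which suffices. Otherwise $g$ is a node, and by minimality its parts have sizes less than $T-T_0$. Apply (14) to $g$, and count the parts of size greater than $T_0$.

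- With none, $Q(f)\le65$.
- With one, $Q(f)\le52+104(T-T_0)/T_0-39$.
- With two or three, $Q(f)\le39+104\,T/T_0-78$.

Each case implies (15).

Now let $f$ have error at most $\delta\le\frac1{100}$. By (2), $R(f)\ge\ln^2(1/(2\delta))>13$. So $T>T_0$, and (15) gives

$$T\ge\frac1{104}\,(4\varepsilon)^{-\alpha}\ln^2\frac1{2\delta}.\tag{16}$$

For $\frac1{100}<\delta\le\frac14$ we use (13) instead. This completes the proof of (1).

### 5.3 Limit of the error exponent

We next fix $\varepsilon$ and let $T$ grow. Suppose an algorithm guarantees error $\delta<\frac18$ with size $s$. Run on $(P_-+P_+)/2$, it achieves $(e^{-\Lambda},1-e^{-\Lambda})$ with $\Lambda=\ln(1/(2\delta))$.

By the composition rule of Section 3.1, an OR of $n$ ANDs of $n$ runs multiplies the size by $n^2$ and replaces $\Lambda$ by at least $n(\Lambda-\ln n)$. For $n=2$ this doubles $\Lambda-\ln4$. So $j$ rounds give size $4^js$ and $\Lambda\ge2^j\ln(1/(8\delta))$.

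Given a large $T$, choose $j$ with $4^j\le\sqrt T<4^{j+1}$, and finish with one step that has $n=\lfloor\sqrt{T/(4^js)}\rfloor$. The size is at most $T$, while $n2^j\sim\sqrt{T/s}$ and $n\ln n=o(\sqrt T)$. Letting $\delta\downarrow\delta^*(s,\varepsilon)$, we obtain for every large $s$

$$\liminf_{T\to\infty}\frac{-\ln\delta^*(T,\varepsilon)}{\sqrt T}\ge\frac{-\ln\delta^*(s,\varepsilon)-\ln8}{\sqrt s}.$$

Taking the upper limit in $s$ shows that the limit on the left exists. Call it $\kappa(\varepsilon)$. Together with (1), this gives

$$\delta^*(T,\varepsilon)=e^{-(\kappa(\varepsilon)+o(1))\sqrt T},\qquad c_2^{-1/2}\,\varepsilon^{\alpha/2}\le\kappa(\varepsilon)\le c_1^{-1/2}\,\varepsilon^{\alpha/2}.\tag{17}$$

### 5.4 Shape of an efficient matryoshka

We finally use the wastes in (11). Let $f$ have error at most $\frac14$ under the noise learner. Take any $p\in[p_-,p_+]$ with $f'(p)\ge1/(4\varepsilon)$; one exists by Section 5.1. Draw a weak classifier $h$ of $f$ with probability proportional to its influence. Dividing (11) by $H(p)\sum_hI_h$, we obtain for every $\eta>0$

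$$E\big(S_h^{\,\theta(\eta)}\big)\le5\,\varepsilon\,T^{1/\alpha}.\tag{18}$$

This is our structure theorem. It has three consequences.

- **The golden shape is forced.** If $T\le M\varepsilon^{-\alpha}$, Markov's inequality gives
$$\Pr(S_h>u)\le5M^{1/\alpha}u^{-\theta(\eta)}\qquad(u\ge1),$$
uniformly in $\varepsilon$. On the way from $f$ down to $h$, the size shrinks by the factor $T\ge(5\varepsilon)^{-\alpha}$. Apart from a factor that is bounded in probability, all this shrinking takes place at $\eta$-golden nodes.

- **Larger sub-trees lose a power.** Consider the matryoshki of [1, Sec. 5.2], in which the trees at nesting level $i$ have $T_i$ nodes. Suppose every $T_i\ge3$, and take $\eta=\frac1{10}$. Within one tree, a node heading a sub-tree of $j$ nodes has $\sigma_1=1/j$, so it can be $\eta$-golden only if $j=2$. A descent meets at most one such node per level, and the size halves there. Thus $S_h\ge\prod_i(T_i/2)\ge T^{1/3}$ for every $h$, and (18) gives
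$$T\ge(5\varepsilon)^{-\alpha'},\qquad\alpha'=\frac1{1/\alpha-\theta/3}>\alpha.$$

- **Growing the more probable branch loses a power.** Let $g_0$ be the classifier of the noise learner, without calibration, and write $g_L(p_\pm)=m_L\pm d_L$. Let $g_{L+1}$ be the AND of two copies of $g_L$ if $m_L\ge\frac12$, and their OR otherwise. With equal class weights, this extends the branch with the larger error bound, as the greedy rule of [1, Sec. 4.2] does.

  Put $q_L=\max(m_L,1-m_L)$. Then $q_0=\frac12$ and
$$q_{L+1}=\max\big(q_L^2+d_L^2,\ 1-q_L^2-d_L^2\big).$$
While $d_L\le0.01$, this sends each of the intervals $[0.5,0.57]$ and $[0.675,0.75]$ into the other. Reaching error $\frac14$ requires a first level $L$ with $d_L>0.01$. At earlier levels $j$, monotonicity in $p$ keeps $g_j(p)$ within $0.01$ of $m_j$ on $[p_-,p_+]$. So no node of $g_L$ is $0.03$-golden at any such $p$, and every waste equals $2^L$. Integrating (11) over $[p_-,p_+]$ then gives
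$$2^L\ge(125\,\varepsilon)^{-\alpha''},\qquad\alpha''=\frac1{1/\alpha-\theta(0.03)}>\alpha.$$

## 6 Discussion and conclusions

Nested decision trees boost much faster than the bound of [1] suggests. Their optimal error is exponentially small in $\sqrt{\varepsilon^\alpha T}$, and (1) gives the optimal size up to absolute constants. The 2-matryoshka attains this size once its weak classifiers are calibrated to the golden ratio and its levels alternate. By (18), this design is essentially the only one that does so as $\varepsilon\to0$.

Our bounds concern the training error, and the algorithm assumes that the answer probabilities of the weak classifiers are known. We have not analysed the cost of estimating them. The exponent $\theta(\eta)$ comes from a compactness argument, so $\alpha'$ and $\alpha''$ are not explicit and may be close to $\alpha$.

The main open question is the behaviour of $\kappa(\varepsilon)/\varepsilon^{\alpha/2}$ as $\varepsilon\to0$. Since efficient matryoshki must halve their size at almost every scale, this ratio may oscillate in $\ln\varepsilon$ rather than converge. We have shown only that it stays between two positive constants.

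## References

[1] E. Grossmann. A theory of probabilistic boosting, decision trees and matryoshki. arXiv:cs/0607110, 2006.

[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55, 1997.

[3] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.*, 58, 1999.

[4] Y. Mansour and D. McAllester. Boosting using branching programs. *J. Comput. Syst. Sci.*, 64, 2002.

[5] P. M. Long and R. A. Servedio. Martingale boosting. *COLT*, 2005. See also Adaptive martingale boosting, *NIPS*, 2008.

[6] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 262, 1956.

[7] L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 5, 1984.

[8] R. B. Boppana. Amplification of probabilistic Boolean formulas. *Advances in Computing Research*, 5:27–45, 1989.

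[9] M. Dubiner and U. Zwick. Amplification by read-once formulas. *SIAM J. Comput.*, 26, 1997.

[10] M. Dubiner and U. Zwick. Amplification and percolation. *FOCS*, 1992.

[11] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

[12] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5, 1990.

[13] R. B. Boppana. A useful inequality for the binary entropy function. arXiv:2301.09664, 2023.

[14] B. S. Ho. A generalization of Boppana's entropy inequality. arXiv:2601.19327, 2026.

[15] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Proc. 4th Hawaii Int. Symp. on System Sciences*, 1971.
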